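# Least-Squares Boosting with Products of Stumps as a Path of Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosset, Zhu and Hastie (2004) argued that slow boosting approximately follows the $l_1$-regularized path, and that this makes it a relative of the kernel machines. We determine the exact asymptotic relation among the three methods in a nonparametric model: least-squares regression with Gaussian noise, uniform inputs in a fixed dimension $d\ge3$, and products of $d$ stumps as weak learners. The target has finite $l_1$ norm, and the $l_1$ budget $c$ tends to infinity with $c\le n/(\log n)^{4d}$.

We exhibit an explicit kernel, independent of the data, such that to first order the error of the $l_1$-constrained fit is kernel ridge regression applied to the noise. If also $c\ge n^{1/4}$ and $\varepsilon\le1/n$, the error of ε-boosting is gradient flow with the same kernel, applied to the noise. Both sparse procedures are therefore asymptotically linear smoothers, with exact risk constants and Gaussian limits.

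The two paths stay apart. At equal budget, boosting obtains 94.7% of the optimal reduction in training loss below that of the target, and its squared error is 17.7% larger. These limits are the same for all $d\ge3$.

**Keywords:** boosting, regularized optimization, kernel machines, asymptotic linearity

## 1. Introduction and Outline

Slow boosting builds an additive model

$$F_T(x)=\varepsilon\sum_{j=1}^T\pm h_j(x)$$

by repeatedly adding a small multiple of the weak learner that best fits the residuals. Rosset et al. (2004) compared it with the constrained fit

$$\hat F_{p,c}\in\arg\min\Big\{\sum_i(y_i-f_\beta(x_i))^2:\ \|\beta\|_p\le c\Big\},\tag{1}$$

for $p=1$ and $c=T\varepsilon$. Here $f_\beta$ is the combination of weak learners with coefficients $\beta$. They also observed that boosting and kernel machines both fit regularized models in a very large predictor space, one with an $l_1$ penalty and the other with an $l_2$ penalty.

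This leaves two questions. The agreement between boosting and (1) rests on monotone coefficient paths, which cannot be expected in a large correlated dictionary. How far apart are the two paths there? And is the similarity with kernel machines only an analogy, or does it extend to the fitted functions?

We answer both for the dictionary of products of $d\ge3$ stumps, with uniform inputs and Gaussian noise. For the budgets and step sizes given in the abstract, our results can be summarized as follows:

> There is a fixed kernel $K_w$ such that, to first order, the $l_1$-constrained fit is the target plus $K_w$-ridge regression of the noise, and ε-boosting is the target plus $K_w$-gradient flow on the noise.

This holds on the training sample and at a new input. If the target has square-integrable coefficients, or if the budget is large enough, each fit agrees to first order with the kernel machine trained on the actual responses. For $1<p\le2$, all the $l_p$ paths agree with ridge regression in the ordinary kernel of the dictionary. At $p=1$ the kernel changes: its eigenvalues are reweighted by an explicit function of the frequency.

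We do not treat classification losses, general trees, approximate search for the weak learner, or the interpolating end of the path. We give no rates of convergence to the limits.

Section 2 defines the model and the kernel, and Section 3 reduces the sample to a Gaussian field. Sections 4 and 5 treat the constrained path and boosting. The construction on which both rest is in Appendix A.

### 1.1 Related Work

The link between stagewise fitting and the lasso was developed by Efron et al. (2004), Rosset et al. (2004) and Hastie et al. (2007). Freund et al. (2017) identified stagewise fitting as subgradient descent on the largest residual correlation. We use that view, the standard stability argument for monotone flows, and a comparison with the target in the manner of Zhang and Yu (2005).

Exact risk asymptotics for the lasso and boosting are known in high-dimensional linear models (Bayati and Montanari, 2012; Liang and Sur, 2022; Su et al., 2026). For dictionaries of boxes and trees, Fang et al. (2021) and Ki and Guntuboyina (2026) obtain rates of convergence, and Schuler et al. (2024) obtain a similar rate for a kernel method. Boosting is known to be linear when the weak learner is a linear smoother (Bühlmann and Yu, 2003), and to be a kernel method when its trees are suitably randomized (Ustimenko et al., 2023). Here every step makes the exact greedy choice. We know of no earlier proof of asymptotic linearity in such a setting.

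The closest technical work is the recent solution of Tusnády's problem and of the small ball problem for the Brownian sheet (Wei, 2026; Wengiel, 2026; Lei, 2026; Bilyk et al., 2026). These papers determine orders of magnitude for fields like ours. Wengiel in particular uses test functions whose linearization error vanishes when $d\ge3$, the effect behind Section A.3. To identify the fitted function, we need primal and dual bounds that agree in their leading constant.

Several tools are borrowed. Truncated exponentials of Gaussian fields come from multiplicative chaos (Kahane, 1985; Berestycki, 2017). The concave majorant behind our weight is familiar from random energy models (Bovier and Kurkova, 2004). The use of Šidák's inequality is standard in small ball theory.

## 2. Boosting, Regularized Paths and Kernel Machines

### 2.1 The Model

We observe $y_i=f^*(x_i)+\zeta_i$ for $i=1,\dots,n$. The $x_i$ are uniform on $[0,1]^d$, the $\zeta_i$ are $N(0,\sigma^2)$, and all are independent. The quantities $d$, $\sigma>0$ and $f^*$ are fixed. We write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, also for vectors in $\mathbb R^n$, and $\|\cdot\|_2$ for the norm of $L^2[0,1]^d$.

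The weak learners are the products of stumps (Kégl and Busa-Fekete, 2009),

$$h_t(x)=\prod_{j=1}^d\operatorname{sign}(x_j-t_j),\qquad t\in[0,1]^d,\quad \operatorname{sign}(0)=1.$$

Each is a classification tree of depth $d$. For a signed measure $\beta$, let $f_\beta=\int h_t\,\beta(dt)$. The norm $\|\beta\|_1$ is the total variation of $\beta$, and for $p>1$, $\|\beta\|_p$ is the $L^p$ norm of its density. The dual norm of $\alpha\in\mathbb R^n$ is

$$\|\alpha\|_*=\big\|t\mapsto\langle\alpha,h_t\rangle_n\big\|_{L^q},\qquad 1/p+1/q=1.$$

We assume $f^*=f_{\beta^*}$ with $\|\beta^*\|_p<\infty$. The dictionary has at most $(n+1)^d$ distinct restrictions to the sample, so for $p=1$ problem (1) is an ordinary lasso. Ties may be broken in any measurable way.

**Algorithm 1** *ε-Boosting with squared error loss*

1. Set $F_0=0$.
2. For $j=1,\dots,T$, choose $h\in\{\pm h_t\}$ to maximize $\langle y-F_{j-1},h\rangle_n$, and set $F_j=F_{j-1}+\varepsilon h$.

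For boosting we put $p=1$ and $c=T\varepsilon$. Throughout, the budget is deterministic and satisfies

$$c\to\infty,\qquad c\le n/(\log n)^{4d}.\tag{2}$$

### 2.2 The Kernel

For $k\in(2\mathbb Z+1)^d$, put $e_k(x)=e^{i\pi k\cdot x}$, $[k]=\prod_j|k_j|$ and $\lambda_j=\log|k_j|$. The $e_k$ form an orthonormal basis, and

$$h_t(x)=\sum_k\hat h_ke_k(x-t),\qquad|\hat h_k|=\omega/[k],\qquad\omega=(2/\pi)^d.$$

Let $\rho$ be uniform on the simplex $\{\rho\ge0:\sum_j\rho_j=1\}$, and let $A(z)=P(\max_j\rho_j\le z)$. For $d\ge3$, let $z_*$ be the smallest maximizer of $A(z)/(z-1/d)$ on $(1/d,1]$. For $z<1$ define

$$w(z)=\left(\frac{d}{A'(\max(z,z_*))}\right)^{1/3},\qquad w_k=w(z_k),\qquad z_k=\frac{\max_j\lambda_j}{1+\sum_j\lambda_j}.$$

Put $\bar w=E\,w(\max_j\rho_j)$. For $d=3$ one finds $z_*=2/3$, $w(z)^3=\max\{3/2,\,1/(2-2z)\}$ and $\bar w=\frac{16}{15}(3/2)^{1/3}$. Our kernel is

$$K_w(x,x')=\sum_k\frac{w_k^2}{[k]^2}\,e_k(x-x').$$

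**When $p>1$ we take $w\equiv1$ instead.** The kernel is then proportional to $\int h_t(x)h_t(x')\,dt=\prod_j(1-2|x_j-x_j'|)$. In either case the RKHS norm is $\|f\|_K^2=\sum_k([k]/w_k)^2|f_k|^2$.

### 2.3 The Kernel Machines

Given $L>0$, let $\mathbf K$ be the matrix with entries $L^2K_w(x_i,x_j)/n$. For a filter $\varphi$, define

$$(Sy)(x)=\frac{L^2}{n}\sum_iK_w(x,x_i)\,\big(\mathbf K^{-1}\varphi(\mathbf K)y\big)_i.$$

The fitted values are $\varphi(\mathbf K)y$. Ridge regression, $S^{\rm ridge}$, has $\varphi(\mu)=\mu/(1+\mu)$. Gradient flow, $S^{\rm flow}$, has $\varphi(\mu)=1-e^{-\mu}$.

Put

$$\ell=\log L,\qquad N=\frac{\ell^{d-1}}{(d-1)!},\qquad s^2=\frac{\sigma^2NL}{n}.$$

The risk of these machines on pure noise will be of order $s^2$. We match $L$ to the budget through

$$c=\frac{sL}{\omega}\sqrt{\frac J{\Gamma_p}},\qquad J^{\rm ridge}=\frac\pi4,\qquad J^{\rm flow}=\frac{4\sqrt{2\pi}}9.\tag{3}$$

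Here $\Gamma_1=2\ell$, and $\Gamma_p=(E|g|^q)^{2/q}$ for $p>1$, with $g$ standard normal. By (2), $n^{1/4}\le L\lesssim n(\log n)^{-8d/3}$ for large $n$. In particular $\ell\asymp\log n$.

We write $F\approx F'$ if both

$$\|F-F'\|_n=o_P(s)\qquad\text{and}\qquad F(x_0)-F'(x_0)=o_P(s),$$

where $x_0$ is a new independent uniform input.

## 3. From the Sample to a Gaussian Field

In all proofs we rescale so that $\sigma=1$. We use two auxiliary constants, a large $B$ and a small $\delta$. A quantity is $o_*(1)$ if it tends to zero in probability when first $n\to\infty$, then $\delta\to0$, and then $B\to\infty$. If it does not depend on $\delta$ and $B$, it is then $o_P(1)$.

Let $\mathcal V$ be the space of real functions with frequencies $[k]\le BL$. Write $h_t=P_{\mathcal V}h_t+h_t^\perp$ for the orthogonal decomposition in $L^2$. Let $G$ be the Gram operator on $\mathcal V$, so that $\langle Gf,g\rangle_2=\langle f,g\rangle_n$. The map $Uf=((G^{-1/2}f)(x_i))_i$ is an isometry from $\mathcal V$ into $(\mathbb R^n,\|\cdot\|_n)$. Set

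$$\xi=U^*\zeta.$$

Given the inputs, $\xi$ is an isotropic Gaussian element of $\mathcal V$ with variance $1/n$ per coordinate, and it is independent of $\zeta-U\xi$. In particular $\xi$ is independent of the inputs.

Let $v_k=[k]/(Lw_k)$. For a function $a$ on $(0,\infty)$, we write $a\xi$ for the element of $\mathcal V$ with coefficients $a(v_k)\xi_k$. The next three lemmas are proved in Appendix B. Their implied constants do not depend on $B$.

**Lemma 1** *(a) Place mass $1/(NL)$ at $([k]/L,\lambda/\ell)$ for each $k$ with $[k]\le BL$. This measure converges weakly to the product of Lebesgue measure on $[0,B]$ and the law of $\rho$.*

*(b) For large $n$, $\sum_{[k]>BL}v_k^{-2}\lesssim NL/B$.*

Consequently, for bounded, continuous and integrable $g$,

$$\sum_{[k]\le BL}g(v_k)|\xi_k|^2=s^2\Big(\bar w\int_0^\infty g+o_*(1)\Big).\tag{4}$$

**Lemma 2** *(a) Uniformly over the RKHS,*

$$\big|\|f\|_n^2-\|f\|_2^2\big|\le o_P(1)\big(\|f\|_2^2+L^{-2}\|f\|_K^2\big).$$

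*In particular $\|G-\mathrm{Id}\|=o_P(1)$.*

*(b) With probability tending to one, $\sup_t\|h_t^\perp\|_n^2\lesssim N/(BL)$.*

**Lemma 3** *Let $S$ be either kernel machine, and put $a(v)=1-\varphi(v^{-2})$.*

*(a) $S\zeta-(1-a)\xi$ is $o_*(s)$ in both $\|\cdot\|_n$ and $\|\cdot\|_2$.*

*(b) If $\|\beta\|_1\le c$ and $\|f_\beta-f^*-S\zeta\|_n=o_P(s)$, then $f_\beta\approx f^*+S\zeta$.*

## 4. The $l_p$-Constrained Path as Kernel Ridge Regression

**Theorem 4** *Let $p=1$ and $d\ge3$, or let $1<p\le2$ and $d\ge2$. In the model of Section 2.1, under (2), every solution of (1) satisfies*

$$\hat F_{p,c}\approx f^*+S^{\rm ridge}\zeta,$$

*where $L$ is given by (3).*

The proof rests on a proposition stating that certain linear filters of the noise are, up to small errors, pairs for which Hölder's inequality $\langle\alpha,f_\beta\rangle_n\le\|\alpha\|_*\|\beta\|_p$ is an equality.

**Proposition 5** *Take $p$ and $d$ as in Theorem 4. Let $a$ be continuous, with $0<a(v)\le\min(1,Cv^2)$ for some $C$. Put*

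$$b(v)=\frac{a(v)}{v^2},\qquad I=\int_0^\infty ab,\qquad m=I\bar ws^2,\qquad\gamma=\frac{sL}\omega\sqrt{\frac I{\Gamma_p}}.$$

*There are a random vector $\alpha\in\mathbb R^n$ and a random density $\beta$, depending on $\delta$ and $B$, such that*

$$\|\zeta-\alpha-(1-a)\xi\|_n=o_*(s),\qquad\|f_\beta-b\xi\|_n=o_*(s),$$

$$\|\beta\|_p=\gamma(1+o_*(1)),\qquad\|\alpha\|_*=\frac m\gamma(1+o_*(1)),\qquad\langle\alpha,f_\beta\rangle_n=m(1+o_*(1)).$$

We prove it in Appendix A.

**Proof of Theorem 4** For any feasible $F$ and any $\alpha\in\mathbb R^n$,

$$\|\hat F_{p,c}-F\|_n^2\le\|y-F\|_n^2-\|y-\hat F_{p,c}\|_n^2\le\|y-F-\alpha\|_n^2+2c\|\alpha\|_*-2\langle\alpha,F\rangle_n.\tag{5}$$

The first inequality holds because $\hat F_{p,c}$ is a projection onto a convex set. The second follows from $\|r\|_n^2\ge2\langle\alpha,r\rangle_n-\|\alpha\|_n^2$ with $r=y-\hat F_{p,c}$.

Apply Proposition 5 with $a(v)=v^2/(1+v^2)$. Then $b=1-a$, $I=\pi/4$ and $\gamma=c$. The function

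$$F=f^*+\frac{c-\|\beta^*\|_p}{\|\beta\|_p}f_\beta$$

is feasible, and the fraction is $1+o_*(1)$ because $c\to\infty$. Hence $\|y-F-\alpha\|_n=o_*(s)$.

Since $|\langle\alpha,f^*\rangle_n|\le\|\alpha\|_*\|\beta^*\|_p=o_*(s^2)$, both $c\|\alpha\|_*$ and $\langle\alpha,F\rangle_n$ equal $m+o_*(s^2)$. So (5) gives $\|\hat F_{p,c}-f^*-(1-a)\xi\|_n=o_*(s)$. Lemma 3 completes the proof, as $\|\cdot\|_1\le\|\cdot\|_p$. ■

## 5. ε-Boosting as Kernel Gradient Flow

**Theorem 6** *Let $d\ge3$. In the model of Section 2.1, run Algorithm 1 with $\varepsilon\le1/n$ and with $c=T\varepsilon$ satisfying (2). Assume that $c\ge n^{1/4}$ or that $f^*=0$. Then*

$$F_T\approx f^*+S^{\rm flow}\zeta,$$

*where $L$ is given by (3).*

**Proof** Interpolate the iterates linearly to obtain $F(\tau)$, $0\le\tau\le c$, and let $r=y-F$. Then $r'=-h$, where $h$ is the current weak learner, and $\langle r,h\rangle_n\ge\|r\|_*-2\varepsilon$.

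Let $\alpha(\tau)$ be any piecewise linear path in $\mathbb R^n$, and let $f$ have coefficients of $l_1$ norm at most one. Using $\langle\alpha,h\rangle_n\le\|\alpha\|_*$ and $\langle r,f\rangle_n\le\|r\|_*$, we find that $\Delta=\|r-\alpha\|_n$ satisfies

$$\tfrac12(\Delta^2)'\le\|\alpha\|_*-\langle\alpha,f\rangle_n+2\varepsilon-\langle r-\alpha,\alpha'+f\rangle_n.\tag{6}$$

We integrate such inequalities by the following elementary rule. If $(W^2)'\le P+2QW$ with $W,P,Q\ge0$, then

$$W(\tau)\le\Big(W(0)^2+\int_0^\tau P\Big)^{1/2}+\int_0^\tau Q.\tag{7}$$

Note also that $\varepsilon c=o(s^2)$, since $s^2/c\asymp(N\ell/nL)^{1/2}\gg1/n$.

For fixed $\theta\in(0,1]$, apply Proposition 5 with $a_\theta(v)=\exp(-\theta^{4/3}/v^2)$. Here $I=\theta^{-2/3}\sqrt{2\pi}/4$, so

$$\gamma=\tfrac34\theta^{-1/3}c,\qquad -\partial_\theta a_\theta=cb/\gamma.$$

Let $\alpha_\theta$ be the resulting vector, and let $f_\theta=f_\beta/\|\beta\|_1$. With errors measured in $\|\cdot\|_n$, and for a constant $C_1$,

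$$\zeta-\alpha_\theta=(1-a_\theta)\xi+o_*(s),\qquad cf_\theta=-(\partial_\theta a_\theta)\xi+o_*(s),\tag{8}$$

$$c\|\alpha_\theta\|_*=C_1\theta^{-1/3}s^2+o_*(s^2),\qquad c\langle\alpha_\theta,f_\theta\rangle_n=C_1\theta^{-1/3}s^2+o_*(s^2).\tag{9}$$

*Removing the signal.* Fix a small $\theta_0$, and let $c_0=\|\beta^*\|_1+1$. On $[0,\theta_0c]$, use (6) with $\alpha=\alpha_{\theta_0}$ and

$$f=\frac{f^*-F(\tau)}{c_0+\tau}=\frac{r-\zeta}{c_0+\tau}.$$

For $W=(c_0+\tau)\Delta$ this gives

$$(W^2)'\le4(c_0+\tau)^2(\|\alpha\|_*+\varepsilon)+2\|\zeta-\alpha\|_nW.$$

By (4) and (8), $\|\zeta-\alpha\|_n\le C\theta_0^{1/3}s+o_*(s)$. Therefore (7) and (9) yield

$$\Delta(\theta_0c)\le\frac{c_0\|f^*\|_n}{\theta_0c}+C\theta_0^{1/3}s+o_*(s),$$

with $C$ independent of $\theta_0$. The first term vanishes if $f^*=0$. Otherwise it is $o(s)$, because $c^2s^2\asymp c^{8/3}n^{-2/3}\ell^{(2d-1)/3}\to\infty$.

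*Following the flow.* Divide $[\theta_0,1]$ by points $\theta_j$ with equal spacing $\varrho$. On $[\theta_jc,\theta_{j+1}c]$, let $\alpha$ move linearly from $\alpha_{\theta_j}$ to $\alpha_{\theta_{j+1}}$, and take $f=f_{\theta_j}$.

On $[\theta_0,1]$, the first two $\theta$-derivatives of $a_\theta$ are bounded by $C(\theta_0)\min(1,v^{-2})$. Hence (4) and (8) give

$$c\|\alpha'+f\|_n\le C(\theta_0)\varrho s+o_*(s).$$

The gap $\|\alpha\|_*-\langle\alpha,f\rangle_n$ is convex in $\tau$. By (9) it is $o_*(s^2/c)$ at the left endpoint. Since $\theta^{-1/3}$ decreases, at the right endpoint it is at most

$$\|\alpha_{\theta_j}-\alpha_{\theta_{j+1}}\|_n\|f\|_n+o_*(s^2/c)\le C(\theta_0)\varrho s^2/c+o_*(s^2/c).$$

Now (6) and (7) give

$$\Delta(c)\le\big(C\theta_0^{1/3}+C(\theta_0)\sqrt\varrho\big)s+o_*(s).$$

Finally, $F_T-f^*=\zeta-r(c)$. By (8) and Lemma 3(a), the same bound holds for $\|F_T-f^*-S^{\rm flow}\zeta\|_n$, which depends on none of the auxiliary parameters. Let $\varrho\to0$, then $\theta_0\to0$, and apply Lemma 3(b). ■

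### 5.1 Implications of Theorems 4 and 6

Define the *gain* of a fit $F$ as $\|y-f^*\|_n^2-\|y-F\|_n^2$. It measures how far the training loss has fallen below that of the target.

**Corollary 7** *Let $F$ be a fit covered by Theorem 4 or 6. Let $S$ be the corresponding kernel machine, and put $a(v)=1-\varphi(v^{-2})$ and $\mathcal R=\bar w\int_0^\infty(1-a)^2$.*

*(a) $\|F-f^*\|_n^2/s^2\to\mathcal R$ in probability, and $(F-f^*)(x_0)/s$ converges in law to $N(0,\mathcal R)$.*

*(b) If $p=1$, the gain divided by $s^2$ tends in probability to $\bar w\int_0^\infty(1-a^2)$.*

*(c) If $\|\beta^*\|_2<\infty$ or $c\ge n^{1/4}(\log n)^d$, then $F\approx Sy$.*

**Proof** (a) Use Lemmas 2(a) and 3(a), formula (4), and the fact that $(1-a)\xi$ is a stationary Gaussian field.

(b) The gain equals $2\langle\zeta,F-f^*\rangle_n-\|F-f^*\|_n^2$. Let $\Pi=UU^*$. By Lemma 2(b) and a union bound over the $(n+1)^d$ weak learners, $\|\zeta-\Pi\zeta\|_*\lesssim B^{-1/2}s^2/c$ with probability tending to one. So

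$$\langle\zeta,F-f^*\rangle_n=\langle\Pi\zeta,\varphi(\mathbf K)\zeta\rangle_n+o_*(s^2)=n^{-1}\operatorname{tr}(\Pi\varphi(\mathbf K))+o_*(s^2),$$

where the last step uses that the quadratic form has variance $O(s^2/n)$.

Write $\mathbf K=\mathbf K_{\mathcal V}+\mathbf K_\perp$ according to frequency. Since $\varphi$ is 1-Lipschitz and $\varphi(\mu)\le\mu$, dropping $\Pi$ and then replacing $\mathbf K$ by $\mathbf K_{\mathcal V}$ each change the trace by at most $\operatorname{tr}\mathbf K_\perp\lesssim NL/B$. By (16) in Appendix B and Lemma 1, the trace is therefore $NL(\bar w\int(1-a)+o_*(1))$. Combine this with (a).

(c) Put $f_1=f^*$ in the first case. In the second, let $f_1$ be the projection of $f^*$ on the frequencies $[k]\le L$. Then $\|f^*-f_1\|_2^2+L^{-2}\|f_1\|_K^2$ is $O(L^{-2})$ or $O(N/L)$ respectively. In each case it is $o(s^2)$, by (3).

Since $\mu(1-\varphi)^2\le1$ and $\varphi^2\le\min(1,\mu)$, both $\|f^*-Sf^*\|_n$ and $L^{-1}\|Sf^*\|_K$ are at most $\|f^*-f_1\|_n+L^{-1}\|f_1\|_K$. Applying Lemma 2(a) to $Sf^*-f_1$ gives $Sf^*\approx f^*$. ■

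The integrals are elementary:

| Fit | Squared error$/(\bar ws^2)$ | Gain$/(\bar ws^2)$ |
|---|---|---|
| $l_1$-constrained | $\pi/4$ | $3\pi/4$ |
| ε-boosting | $(2-\sqrt2)\sqrt\pi$ | $\sqrt{2\pi}$ |

In both rows $s^2\asymp(\sigma^2c/n)^{2/3}(\log n)^{(2d-1)/3}$. At equal budget, (3) shows that the ratio of the boosting value of $s^2$ to the constrained value tends to $(9\sqrt{2\pi}/32)^{1/3}$. Under the assumptions of Theorem 6 we obtain, in probability,

$$\frac{\text{gain of }F_T}{\text{gain of }\hat F_{1,c}}\to\Big(\frac{9\sqrt{2\pi}}{32}\Big)^{1/3}\frac{4\sqrt{2\pi}}{3\pi}=0.9468\ldots,$$

$$\frac{\|F_T-f^*\|_n^2}{\|\hat F_{1,c}-f^*\|_n^2}\to\Big(\frac{9\sqrt{2\pi}}{32}\Big)^{1/3}\frac{4(2-\sqrt2)}{\sqrt\pi}=1.176\ldots$$

The difference is not an artifact of matching budgets. Per unit of gain, the squared error tends to $1/3$ along the $l_1$ path and to $\sqrt2-1$ along the boosting path.

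## 6. Summary and Future Work

In our model, boosting and $l_1$ regularization share a kernel, and they differ exactly as gradient flow differs from ridge regression. Smaller steps do not remove this difference. Each has the same first-order response to noise as its kernel machine $S$. What separates it from that machine is the bias $Sf^*-f^*$, which the sparse method does not incur to first order.

Two questions remain open:

- Does the equivalence persist for classification losses, up to the margin-maximizing end of the path?
- What happens for $p=1$ and $d=2$, where our bound on the nonlinear remainder does not vanish?

## Appendix A. Proof of Proposition 5

For $p=1$, we take $\beta$ to be a truncated exponential of a Gaussian field, tilted as strongly as the number of available weak learners permits. The weight $w$ distributes this tilt among the frequencies. For vectors, $|o|$ denotes the sum of the coordinates, and inequalities are coordinatewise.

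### A.1 The Weight

**Lemma 8** *Let $d\ge3$. Then $1/d<z_*<1$ and $w$ is nondecreasing. For every vector $o\ge0$,*

$$H(o):=E\big[w(\max_j\rho_j)^3\,1\{\rho\le o\}\big]\le(|o|-1)_+,$$

*with equality when $o=z\mathbf 1$ and $z_*\le z\le1$.*

**Proof** The density $A'$ is a marginal of the uniform law on the convex set $\{\rho:\rho_1=\max_j\rho_j\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $A'$ is log-concave. It vanishes at $1/d$ and at $1$. Thus $z_*$ is interior, and $A'(z_*)$ equals the average of $A'$ over $[1/d,z_*]$. It follows that $z_*$ lies beyond a mode of $A'$, so $w$ is nondecreasing.

Let $g(o)=|o|-1-H(o)$. Direct integration shows that $g(z\mathbf 1)\ge0$ for $z\in[1/d,1]$, with equality for $z\ge z_*$. We may assume $o\le\mathbf 1$ and $|o|>1$. We first treat two special cases.

The function $g$ is symmetric and submodular, so its minimizers on $[1/d,1]^d$ are closed under permutations and coordinatewise maxima. One of them therefore lies on the diagonal. Hence $g\ge0$ on that cube.

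If $o\le z_*\mathbf 1$, then $H(o)$ is a constant multiple of $P(\rho\le o)$, which is symmetric and log-concave in $o$. Averaging the coordinates of $o$ can only increase it, so again $g(o)\ge0$.

In general, let $z$ be the least number $\ge z_*$ with $|o\wedge z\mathbf 1|\ge1$. Either $z=z_*$ or $|o\wedge z\mathbf 1|=1$, and in both cases $g(o\wedge z\mathbf 1)\ge0$. Therefore

$$g(o)\ge g(o\vee z\mathbf 1)+g(o\wedge z\mathbf 1)-g(z\mathbf 1)\ge0.\qquad■$$

### A.2 A Bound on Covariances

For $u\in[0,1]^d$, let $\eta_j=\log(1/\operatorname{dist}(u_j,\mathbb Z))$ and $\eta(u)=\sum_j\eta_j-\ell$. Define

$$\Lambda(u)=\sum_{r\in\mathbb Z_{\ge0}^d}\exp\Big(-\big||r|-\ell\big|-2\sum_j(r_j-\eta_j)_+\Big).$$

**Lemma 9** *(a) Suppose that $\Phi(\lambda)$, and its derivatives of order at most two in each variable, are bounded by $\min(1,e^{-2(|\lambda|-\ell)})$. Then*

$$\Big|\sum_k\Phi(\lambda)e_k(u)\Big|\lesssim L\Lambda(u).$$

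*Terms $r$ at sup-distance more than one from the support of $\Phi$ may be omitted from $\Lambda$.*

*(b) Always $\Lambda\lesssim N$. Moreover $\Lambda\lesssim(1+\eta)^{d-1}$ if $\eta\ge0$, and $\Lambda\lesssim e^{\eta}$ if $\eta<0$.*

*(c) For uniform $u$, the density of $\eta$ is $O(L^{-1}(\ell+|\eta|)^{d-1}e^{-\eta})$ on $[-\ell,\infty)$.*

**Proof** (a) Use a smooth partition of unity in $\lambda$, with pieces centered at the points $r$. Piece $r$ contains $O(e^{|r|})$ frequencies. Summing by parts twice in $k_j$ gains a factor $O(e^{-2(r_j-\eta_j)})$. Do this in each coordinate with $r_j>\eta_j$, and sum over $r$.

(b) The first bound is immediate. For $\eta\ge0$, the number of $r$ with a given value of $|r|$ and with $\sum_j(r_j-\eta_j)_+\le i$ is $O((1+\eta+i+||r|-\ell|)^{d-1})$. Summing gives the second bound. For the third, the exponent is at most

$$|r|-\ell-2\sum_j(r_j-\eta_j)_+=\eta-\sum_j|r_j-\eta_j|.$$

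(c) The variables $\eta_j-\log2$ are independent standard exponentials. ■

### A.3 The Coefficients

Choose a smooth function $\Theta(x,\rho)$, compactly supported in $(0,B)\times\{\max_j\rho_j<1\}$, with

$$0\le\Theta(x,\rho)\le(1-\delta)\,b\big(x/w(\max_j\rho_j)\big).$$

We require that $\Theta\to b(x/w(\max_j\rho_j))$ as $\delta\to0$, for $x\in(0,B)$ and almost every $\rho$ in the simplex. Put $\tilde b_k=\Theta([k]/L,\lambda/\ell)$. For large $n$ we have $\tilde b_k\le b(v_k)$.

Let $Z$ be the stationary Gaussian field with coefficients $Z_k=\tilde b_k\xi_k/(\gamma\hat h_k)$. Then

$$\gamma f_Z=\tilde b\xi,\qquad E|Z_k|^2=\frac{\Gamma_p}{INL}\,\tilde b_k^2\,\frac{[k]^2}{L^2}.\tag{10}$$

For a bounded, almost everywhere continuous $\chi$, Lemma 1(a) gives

$$\sum_k\chi(\lambda/\ell)^2E|Z_k|^2\le\Gamma_p\Big((1-\delta)^2E\big[\chi(\rho)^2w(\max_j\rho_j)^3\big]+o(1)\Big).\tag{11}$$

We will construct a field $M$, by an odd and translation-equivariant function of $Z$, with two properties. Writing $R(u)$ for the covariance of $M-Z$ at lag $u$, they are

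$$E\|M\|_p\le1+o(1),\qquad L\int\Lambda(u)|R(u)|\,du\to0.\tag{12}$$

Here and in the rest of this subsection $\delta$ and $B$ are fixed, and constants may depend on them.

**Why (12) suffices.** Let $P$ be a Fourier multiplier that is a smooth function of $|\lambda|-\ell$, equal to one for $[k]\le L$ and to zero for $[k]\ge eL$. Set

$$\beta=\gamma\big(M-P(M-Z)\big).$$

Like $Z$, the field $M$ is stationary and changes sign under a unit shift of any coordinate. So the variances of the coefficients of $M-Z$ are the Fourier coefficients of $R$. Apply Lemma 9(a) to $P^2$ and to $(L/[k])^2(1-P)^2$. By (12),

$$E\|P(M-Z)\|_2^2=o(1),\qquad E\|f_{(1-P)(M-Z)}\|_2^2=o(L^{-2}).$$

Since $\gamma/L=O(s)$ and $\beta$ is independent of the inputs,

$$E\|\beta\|_p\le\gamma(1+o(1)),\qquad E\|f_\beta-\tilde b\xi\|_n^2=o(s^2).\tag{13}$$

**Construction for $p>1$.** Take

$$M=\operatorname{sign}(Z)|Z|^{q-1}\,\frac{EZ^2}{E|Z|^q}.$$

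Then $(E|M|^p)^{1/p}=(EZ^2/\Gamma_p)^{1/2}\le1+o(1)$ by (11). The Hermite expansion of $M-Z$ starts at order three. By (10) and Lemma 9(a), the correlation of $Z$ is $O(\Lambda/N)$, so $|R|\lesssim(\Lambda/N)^3$. Lemma 9(b,c) gives $L\int\Lambda^4\lesssim N$, and (12) follows.

**Construction for $p=1$.** For $o$ in the grid $\{0,\kappa_1,2\kappa_1,\dots,1\}^d$, take a smooth $\chi_o$ with values in $[0,1]$, equal to one on $\{\rho\le o+\kappa_1\mathbf 1\}$ and to zero outside $\{\rho\le o+2\kappa_1\mathbf 1\}$. Let $Z^o$ have coefficients $\chi_o(\lambda/\ell)Z_k$. Put

$$C(u)=EZ(t)Z(t+u),\qquad C_o(u)=EZ^o(t)Z(t+u).$$

By (10) and Lemma 9(a), for large $n$,

$$|C(u)|,\ |C_o(u)|\le C_2\,\ell^{2-d}\Lambda(u).\tag{14}$$

The constant $C_2$ does not depend on $\kappa_1$, because the derivatives of $\chi_o(\lambda/\ell)$ in $\lambda$ tend to zero.

Since $d\ge3$, Lemma 9(b) lets us choose $\kappa>0$ so that the right side of (14) is at most $\delta(1+\eta_+)/40$ whenever $\eta\le\kappa\ell$. Put $\kappa_2=\delta\kappa/10$, and take $\kappa_1\le\kappa_2/(3d)$. Define

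$$M_\pm(t)=e^{\pm Z(t)-C(0)/2}\,1\{\pm Z^o(t)\le C_o(0)+\kappa_2\ell\ \text{ for all }o\},\qquad M=\frac{M_+-M_-}2.$$

Clearly $E\|M\|_1\le1$. We bound $R(u)$ in two ranges, writing $t'=t+u$.

*Weakly correlated pairs: $\eta(u)\le\kappa\ell$.* Without the indicators, $R$ would equal $\sinh C-C$. Tilt the Gaussian law by $e^{\pm Z(t)\pm Z(t')}$. The mean of $\pm Z^o(t)$, with the sign used at $t$, becomes at most

$$C_o(0)+|C_o(u)|\le C_o(0)+\kappa_2\ell/2.$$

Its variance is $O(\ell)$. So each of the finitely many truncations has tilted probability $O(e^{-c'\ell})$ for some $c'>0$. The same argument with a single tilt, together with Cauchy–Schwarz, handles $EM_\pm(t)Z(t')$. After decreasing $c'$,

$$|R(u)|\lesssim\big(|C(u)|^3+e^{-c'\ell}\big)e^{|C(u)|}.$$

By (14) and Lemma 9(b,c),

$$L\int_{\eta\le\kappa\ell}\Lambda|R|\lesssim\ell^{3(2-d)}N+\ell^de^{-c'\ell}\lesssim\ell^{5-2d}\to0.$$

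*Strongly correlated pairs: $\eta(u)>\kappa\ell$.* Let $o_j$ be the least grid value that is at least $\min(\eta_j/\ell,1)$. For large $n$, every frequency of $Z-Z^o$ has $\lambda_j>\eta_j+\kappa_1\ell$ for some $j$. By the last statement of Lemma 9(a), the covariance of $(Z-Z^o)(t)$ and $Z(t')$ is $o(1)$.

Bound the factor $e^{\pm Z^o(t)}$ by means of the truncation, drop the indicators, and compute the remaining Gaussian expectation. For every choice of signs,

$$EM_\pm(t)M_\pm(t')\le\exp\big(\tfrac12\operatorname{Var}Z^o+\kappa_2\ell+o(1)\big).$$

By (11) and Lemma 8,

$$\tfrac12\operatorname{Var}Z^o\le(1-\delta)\ell\,(|o|+2d\kappa_1-1)_++o(\ell)\le(1-\delta)\eta+\kappa_2\ell+o(\ell).$$

Now $2\kappa_2\ell<\delta\eta/5$, and the terms of $R$ that involve $Z$ itself are $O(\ell)$. Hence $|R|\lesssim e^{(1-\delta/2)\eta}$, and

$$L\int_{\eta>\kappa\ell}\Lambda|R|\lesssim N\int_{\kappa\ell}^\infty(\ell+\eta)^{d-1}e^{-\delta\eta/2}\,d\eta\to0.$$

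This proves (12).

### A.4 The Dual Vector

We condition on inputs for which the bounds of Lemma 2 hold. For a multiplier $0\le\tilde a_k\le1$, put

$$\alpha^0=\zeta-U\xi+UG^{-1/2}\tilde a\xi.$$

This is a linear function of $\zeta$ with operator norm at most two, and

$$\langle\alpha^0,h_t\rangle_n=D(t)+\langle\alpha^0,h_t^\perp\rangle_n,\qquad D(t)=\langle\tilde a\xi,h_t\rangle_2.$$

The term involving $h_t^\perp$ is Gaussian with variance $O(N/(BLn))$. For comparison,

$$m/\gamma=\omega\bar w\sqrt{I\Gamma_pN/(Ln)}.$$

**The case $p>1$.** Take $\tilde a_k=a(v_k)$ and $\alpha=\alpha^0$. Lemma 1 gives $\operatorname{Var}D(t)\le(1+o(1))\omega^2IN/(Ln)$. Taking $q$th moments,

$$E\|\alpha\|_*\le(1+o_*(1))\,m/\gamma.\tag{15}$$

**The case $p=1$.** The function $w^{-2}$ is nonincreasing, and constant up to $z_*$. So there is a finite sum

$$\Psi(z)=\sum_j\psi_j1\{z\le z^{(j)}\},\qquad\psi_j\ge0,\quad z^{(j)}\in[z_*,1],$$

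with $w^{-2}-\delta\le\Psi\le w^{-2}$. Take $\tilde a_k=v_k^2\tilde b_kw_k^2\Psi(z_k)$. Then

$$D=\frac{\omega^2\gamma}{L^2}\sum_j\psi_jY_j,$$

where $Y_j$ is the part of $Z$ with $z_k\le z^{(j)}$. Put $E_j=(dz^{(j)}-1)\ell$. By Lemmas 1(a) and 8, as in (11), $\operatorname{Var}Y_j\le2E_j$ for large $n$.

The frequencies of $Y_j$ are $O(L^{z^{(j)}})$ in each coordinate. By Bernstein's inequality for trigonometric polynomials, $\|Y_j\|_\infty$ is at most $1+o(1)$ times the maximum of $|Y_j|$ on a grid of $O(\ell^dL^{dz^{(j)}})$ points.

Let $\mathcal C$ be the set of noise vectors that satisfy two families of constraints:

- $|Y_j(t)|\le2(1+\delta)E_j$ for every $j$ and every $t$ in the corresponding grid.
- $|\langle\alpha^0,h_t^\perp\rangle_n|\le C\sqrt{N\log n/(BLn)}$ for one representative $t$ of each restriction of the dictionary to the sample.

Each constraint is a symmetric slab. For a large enough constant $C$, their failure probabilities sum to at most

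$$O\Big(\sum_j\ell^dL^{dz^{(j)}}e^{-(1+2\delta)E_j}\Big)+o(1)=o(L).$$

Šidák's (1967) inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus $P(\zeta\in\mathcal C)\ge e^{-o(L)}$. By Gaussian concentration, the Euclidean distance from $\zeta$ to $\mathcal C$ is at most

$$\sqrt{2\log(1/P(\zeta\in\mathcal C))}+O_P(1)=o_P(\sqrt L).$$

Define $\alpha$ by evaluating the linear map $\alpha^0$ at the point of $\mathcal C$ nearest to $\zeta$. Then $\|\alpha-\alpha^0\|_n=o_P(s)$. The equality case of Lemma 8 gives

$$\sum_j\psi_jE_j=\ell\,E\big[(\Psi w^3)(\max_j\rho_j)\big]\le\ell\bar w.$$

Also $2\ell\bar w\omega^2\gamma/L^2=m/\gamma$. Consequently

$$\|\alpha\|_*\le\big(1+\delta+O(B^{-1/2})+o(1)\big)\,m/\gamma,$$

so (15) holds in this case too.

### A.5 Completion of the Proof

By Lemma 1(a) and dominated convergence, $\|(\tilde a-a)\xi\|_2/s$ and $\|(\tilde b-b)\xi\|_2/s$ tend to zero in probability as $n\to\infty$ and then $\delta\to0$, with $B$ fixed. Together with Lemma 2(a) and (13), this gives the first two claims of the proposition, already for fixed $B$.

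By (4), $\langle\alpha^0,b\xi\rangle_n=\langle\tilde a\xi,b\xi\rangle_2=m+o_*(s^2)$. We next replace $b\xi$ by $f_\beta$. The component of $\alpha^0$ in the range of $U$ has norm $O_P(\sqrt B\,s)$, so it contributes an error $o_*(s^2)$ by the preceding paragraph. The other component is independent of $\beta$ given the inputs, so it contributes $O_P(s/\sqrt n)=o_P(s^2)$. Replacing $\alpha^0$ by $\alpha$ costs $o_P(s^2)$. Hence $\langle\alpha,f_\beta\rangle_n=m(1+o_*(1))$.

Finally, put $X_1=\|\beta\|_p/\gamma$ and $X_2=\gamma\|\alpha\|_*/m$. Hölder's inequality gives

$$X_1+X_2\ge2\sqrt{X_1X_2}\ge2-o_*(1).$$

By (13) and (15), $E(X_1+X_2)\le2+o_*(1)$ on the good inputs. Therefore $X_1+X_2$ and $2\sqrt{X_1X_2}$ are both $2+o_*(1)$. This forces $X_1$ and $X_2$ to be $1+o_*(1)$. ■

## Appendix B. Proofs of the Sampling Lemmas

**Proof of Lemma 1** (a) Only $O(BL\ell^{d-3/2})$ of the frequencies have some $\lambda_j<\sqrt\ell$. Over the others, the sum is a Riemann sum for the measure $e^{|\lambda|}d\lambda$ on the positive orthant. Change variables to $e^{|\lambda|}/L$ and $\lambda/|\lambda|$.

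(b) We claim that $\sum_{[k]\le x}w_k^3\lesssim x\log^{d-1}x$. For $w\equiv1$ this is the usual count of lattice points.

Otherwise, $A'(z)=d(d-1)(1-z)^{d-2}$ for $z\ge1/2$, so $w_k^3\lesssim(1-z_k)^{2-d}$. Let $k'$ be $k$ with its largest coordinate removed. The sum is at most a constant times

$$\sum_{[k']\le x}\frac{x}{[k']}\Big(\frac{\log x}{1+\log[k']}\Big)^{d-2}\lesssim x\log^{d-1}x.$$

Since $w$ is bounded below, summing over dyadic ranges of $[k]$ proves (b). ■

**Proof of Lemma 2** (a) We use Rudelson's inequality in the dimension-free form of Oliveira (2010). For i.i.d. vectors in a Hilbert space, with squared norm at most $Q$, second-moment operator of norm at most one, and $Q\log n=o(n)$, the empirical second-moment operator has error $O_P(\sqrt{Q\log n/n})$ in operator norm. Apply it to the vectors $((1+v_k^2)^{-1/2}e_k(x_i))_k$. By Lemma 1, $Q\lesssim NL$.

(b) We have $\|h_t^\perp\|_2^2\lesssim N/(BL)$ and $\|h_t^\perp\|_\infty\lesssim\log^dn$. Bernstein's inequality gives

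$$\|h_t^\perp\|_n^2\le2\|h_t^\perp\|_2^2+O\big(n^{-1}\log^{2d+1}n\big)$$

simultaneously on a grid of mesh $n^{-3}$, with probability tending to one. The last term is $o(N/L)$.

With probability tending to one, no two inputs are within $n^{-3}$ in any coordinate. Moving $t$ to the grid then changes $h_t$ at no more than $d$ inputs. It changes $P_{\mathcal V}h_t$ uniformly by $O(n^{-2})$. ■

**Proof of Lemma 3** (a) Let $X=\operatorname{diag}(v_k^{-2})$ on $\mathcal V$. Then $\mathbf K=\mathbf K_{\mathcal V}+\mathbf K_\perp$, where

$$\mathbf K_{\mathcal V}=UG^{1/2}XG^{1/2}U^*,\qquad\mathbf K_\perp\succeq0,\qquad\operatorname{tr}\mathbf K_\perp\lesssim NL/B.$$

Consider first the ridge filter. By operator monotonicity, $\varphi(\mathbf K)-\varphi(\mathbf K_{\mathcal V})$ lies between $0$ and $\mathrm{Id}$. Its trace is at most $\operatorname{tr}\mathbf K_\perp$. Moreover

$$\varphi(\mathbf K_{\mathcal V})=U\big(\mathrm{Id}+G^{-1/2}X^{-1}G^{-1/2}\big)^{-1}U^*,\qquad\|X^{-1}\|\lesssim B^2.$$

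Hence, in Hilbert–Schmidt norm,

$$\|\varphi(\mathbf K)-\varphi(\mathbf K_{\mathcal V})\|_{HS}^2\lesssim NL/B,\qquad\|\varphi(\mathbf K_{\mathcal V})-U\varphi(X)U^*\|_{HS}^2=o_P(NL).\tag{16}$$

The flow filter is a Lipschitz function of the ridge filter, and Lipschitz functions of symmetric matrices are Lipschitz in this norm. So (16) holds for both filters. Applying these matrices to $\zeta$ proves the claim in $\|\cdot\|_n$.

Given the inputs,

$$L^{-2}E\|S\zeta\|_K^2=n^{-1}\operatorname{tr}\big(\varphi(\mathbf K)^2\mathbf K^{-1}\big)=O(s^2).$$

Also $L^{-2}E\|(1-a)\xi\|_K^2=O(s^2)$. Lemma 2(a) now gives the claim in $\|\cdot\|_2$.

(b) Let $g=f_\beta-f^*-(1-a)\xi$. With probability tending to one, $g$ has coefficients of $l_1$ norm at most $\ell Ls$. Indeed $c\lesssim Ls$, and the coefficient density of $(1-a)\xi$ has $L^2$ norm at most $BL\|\xi\|_2/\omega$. Every function in this ball is a difference of two distribution functions on the cube, each multiplied by $O(\ell Ls)$.

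Gao (2013) proved that the distribution functions on $[0,1]^d$ have $L^1$ bracketing entropy $O(x^{-1}|\log x|^{2d-2})$ at width $x$. So for any fixed $\kappa>0$, the functions $\min(1,|g|/s)$, with $g$ in the ball, are covered by

$$\exp\big(O(L\log^{2d-1}n)\big)=e^{o(n)}$$

brackets of width $\kappa$. Hoeffding's inequality and a union bound give

$$\int\min(1,|g|/s)\le\|g\|_n/s+\kappa+o_P(1).$$

By the hypothesis and (a), $\|g\|_n=o_*(s)$. Hence $g(x_0)=o_*(s)$, and (a) completes the proof. ■
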